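# A Short Proof that Worst-Case VaR Equals Worst-Case CVaR under Convex Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

Chen and Xie (2020) showed that the worst-case value-at-risk of a coalition's total cost equals its worst-case conditional value-at-risk when the joint distribution is known only through a convex support, its mean, and upper bounds on convex moments. We prove this theorem directly from the definitions, using Jensen's inequality once and one separating line in the plane. The proof needs no moment duality, minimax theorem, quantile representation, or construction of worst-case distributions, and it applies to every non-empty ambiguity set of this form. The two-point formula for the coalitional risk follows in a few lines, as does a core allocation when the support is closed and the individual risks are finite. The same separation argument also gives Chen and Xie's formula for the worst-case value-at-risk over a type-1 Wasserstein ball on $\mathbb R^n$.

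*Key words:* Risk sharing; value-at-risk; conditional value-at-risk; moment ambiguity; Jensen's inequality.

---

## 1. Introduction

Suppose that the agents in $N=\{1,\dots,n\}$ face random costs $\tilde{\boldsymbol x}=(\tilde x_1,\dots,\tilde x_n)$, whose joint distribution is only known to lie in an ambiguity set $\mathcal F$. A coalition $S\subseteq N$ with indicator vector $\boldsymbol e_S$ bears the cost $\boldsymbol e_S^\top\tilde{\boldsymbol x}$. At a risk level $\varepsilon\in(0,1)$, its worst-case value-at-risk (VaR) is

$$C(S)=\mathcal F\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]\triangleq\inf\big\{v\in\mathbb R \;\big|\; \mathbb P[\boldsymbol e_S^\top\tilde{\boldsymbol x}>v]\le\varepsilon\ \ \forall\,\mathbb P\in\mathcal F\big\}.$$

Since VaR is not subadditive in general, pooling costs need not benefit the agents. The main theorem of Chen and Xie (2020, Theorem 1) removes this obstacle for convex moment ambiguity sets: there $C(S)$ equals the worst-case conditional value-at-risk (CVaR), which is subadditive.

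This paper gives a short proof of that theorem. Let $v$ be a threshold that is exceeded with probability at most $\varepsilon$ throughout the ambiguity set. By Jensen's inequality, any piece of a distribution in the set can be collapsed to its barycenter without leaving the set. Hence no piece has both mass above $\varepsilon$ and average cost above $v$. This says that a certain convex subset of the plane misses an open quadrant. The line that separates them gives the inequality $\text{CVaR}\le v$.

### 1.1. Relevant Literature

We know of two earlier routes to the theorem. The first is duality. Zymler et al. (2013) used it to relate worst-case VaR and CVaR when the mean and covariance are given, and Ghosal and Wiesemann (2020) used it to prove subadditivity under convex moment bounds. Chen and Xie (2020) apply a minimax theorem, dualize two moment problems, and match the resulting semi-infinite programs through a theorem of the alternative and a change of variables. Their two-point formula requires a further duality theorem of Beck and Ben-Tal (2009).

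The second route, which is the simplest we know and the closest to ours, is the concentration principle of Pesenti et al. (2025); see also Cai et al. (2025) and the recent account in Liu et al. (2026). It covers general distortion riskmetrics. Reduced to the present case, it has four steps:

- (a) Rewrite CVaR as an average of quantiles (Acerbi and Tasche 2002, Rockafellar and Uryasev 2002).
- (b) For $p>\varepsilon$, construct an upper tail event of probability exactly $p$, splitting an atom if necessary.
- (c) Collapse that event to its barycenter, which preserves the constraints by Jensen's inequality.
- (d) Identify the VaR of the new distribution with the CVaR of the old one at level $p$, and let $p\downarrow\varepsilon$ using continuity of CVaR in the level.

We keep step (c) and claim no novelty for it. The link between tail averages and convex order on which it rests is classical (see, *e.g.*, Meilijson and Nádas 1979). The simplification comes from applying (c) to *all* pieces of a distribution at once. The pieces form a convex set, so one separating line replaces (a), (b) and (d), and atoms need no separate treatment.

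Separating a planar image is itself an old device. It appears in the Neyman–Pearson theory of randomized tests (Dantzig and Wald 1951), which is closely related to the dual representation of CVaR, and in the proof of the S-lemma (see Pólik and Terlaky 2007). Our contribution is the proof obtained by combining it with step (c).

Section 2 fixes definitions, Section 3 states the main theorem and its consequences, and Sections 4 and 5 give two further uses of the argument. The proofs are in Section 7. Theorems 1–4 are numbered as in Chen and Xie (2020).

## 2. Preliminaries

### 2.1. Cooperative Game, Core and Subadditivity

The game $\langle N,C(\cdot)\rangle$ is *subadditive* if $C(S\cup T)\le C(S)+C(T)$ whenever $S$ and $T$ are disjoint. A vector $\boldsymbol a\in\mathbb R^n$ lies in its *core* if $\boldsymbol e_N^\top\boldsymbol a=C(N)$ and $\boldsymbol e_S^\top\boldsymbol a\le C(S)$ for every $S\subseteq N$.

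### 2.2. Worst-Case VaR and CVaR

For a random variable $\tilde z$, let

$$\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde z]\triangleq\inf\{v\mid\mathbb P[\tilde z>v]\le\varepsilon\},\qquad \mathbb P\text{-CVaR}_{1-\varepsilon}[\tilde z]\triangleq\inf_{\tau\in\mathbb R}\Big\{\tau+\frac1\varepsilon\mathbb E_{\mathbb P}[(\tilde z-\tau)^+]\Big\},$$

and let $\mathcal F\text{-CVaR}_{1-\varepsilon}[\tilde z]\triangleq\sup_{\mathbb P\in\mathcal F}\mathbb P\text{-CVaR}_{1-\varepsilon}[\tilde z]$.

Given $\mathcal F$ and $S$, we call $v\in\mathbb R$ *safe* if $\mathbb P[\boldsymbol e_S^\top\tilde{\boldsymbol x}>v]\le\varepsilon$ for all $\mathbb P\in\mathcal F$. Thus $C(S)$ is the infimum of the safe values, with $\inf\emptyset=+\infty$. Because distribution functions are right-continuous, $v$ is safe exactly when $v\ge C(S)$, and $C(S)=\sup_{\mathbb P\in\mathcal F}\mathbb P\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]$.

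### 2.3. Two Facts about Convexity

We use Jensen's inequality in its usual form (Dudley 2002, Section 10.2). If a distribution $\mathbb P$ with mean $\boldsymbol b\in\mathbb R^n$ is concentrated on a convex Borel set $\mathcal X$, then $\boldsymbol b\in\mathcal X$, and $g(\boldsymbol b)\le\mathbb E_{\mathbb P}[g(\tilde{\boldsymbol x})]$ for every convex $g:\mathbb R^n\to\mathbb R$.

The second fact is the separating line theorem for a quadrant. A direct proof is included for completeness.

**Lemma 1.** *Let $\mathcal K\subseteq\mathbb R^2$ be convex. Suppose that $\mathcal K$ contains a point whose first coordinate is positive, but no point with both coordinates positive. Then there is $\lambda\ge0$ such that $\lambda s+t\le0$ for all $(s,t)\in\mathcal K$.*

## 3. Convex Moment Ambiguity Set

Let $\mathcal X\subseteq\mathbb R^n$ be a convex Borel set, let $\boldsymbol g:\mathbb R^n\to\mathbb R^m$ have convex components, and put

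$$\mathcal F_{\rm M}=\big\{\mathbb P \;\big|\; \mathbb P[\tilde{\boldsymbol x}\in\mathcal X]=1,\ \ \mathbb E_{\mathbb P}[\tilde{\boldsymbol x}]=\boldsymbol\mu,\ \ \mathbb E_{\mathbb P}[\boldsymbol g(\tilde{\boldsymbol x})]\le\boldsymbol\nu\big\}.$$

We assume that $\mathcal F_{\rm M}$ is non-empty. By Jensen's inequality, this is equivalent to $\boldsymbol\mu\in\mathcal X$ and $\boldsymbol g(\boldsymbol\mu)\le\boldsymbol\nu$.

**Theorem 1.** *For every non-empty convex moment ambiguity set $\mathcal F_{\rm M}$, every $\varepsilon\in(0,1)$ and every $S\subseteq N$,*

$$\mathcal F_{\rm M}\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]=\mathcal F_{\rm M}\text{-CVaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}],$$

*where the common value may be $+\infty$.*

**Remark 1.** Chen and Xie (2020) also assume that $\mathcal X$ is compact, $\boldsymbol\mu\in\operatorname{int}\mathcal X$ and $\boldsymbol g(\boldsymbol\mu)<\boldsymbol\nu$. They note that compactness can be dropped using Xie and Ahmed (2018). Like the concentration route, our proof needs none of the three conditions.

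The next example shows why an argument that exhibits bad distributions needs an approximation such as step (d).

**Example 1.** Let $n=1$, $\mathcal X=[0,1]$ and $\mu=\varepsilon$, with no further constraint. The worst-case CVaR is $1$, attained by the Bernoulli distribution with mean $\varepsilon$, whose VaR is $0$. A distribution with VaR equal to $1$ would have mass at least $\varepsilon$ at $1$, and so would be that same Bernoulli distribution. The worst-case VaR is therefore not attained. □

Theorem 1 leads to a finite convex program and a core allocation.

**Theorem 2.** *Let $\mathcal F=\mathcal F_{\rm M}$ be non-empty.*

*(i) The game is subadditive, and for every $S\subseteq N$,*

$$\begin{aligned}C(S)=\sup_{\boldsymbol x,\boldsymbol y\in\mathcal X}\ &\boldsymbol e_S^\top\boldsymbol x\\ \text{s.t. }\ &\varepsilon\boldsymbol x+(1-\varepsilon)\boldsymbol y=\boldsymbol\mu\\ &\varepsilon\boldsymbol g(\boldsymbol x)+(1-\varepsilon)\boldsymbol g(\boldsymbol y)\le\boldsymbol\nu.\end{aligned}\tag{1}$$

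*(ii) Suppose that $\mathcal X$ is closed and $C(\{i\})<\infty$ for all $i\in N$, as is the case when $\mathcal X$ is compact. Then problem (1) with $S=N$ has an optimal solution, and for every optimal $(\boldsymbol x^\star,\boldsymbol y^\star)$ the vector $\boldsymbol x^\star$ lies in the core.*

When all constraints concern single agents, pooling brings no gain.

**Theorem 3.** *Let $\mathcal F=\mathcal F_{\rm M}$ be non-empty. If $\mathcal X$ is a product of intervals and each component of $\boldsymbol g$ depends on one coordinate only, then $C(S)=\sum_{i\in S}C(\{i\})$ for every $S\subseteq N$.*

## 4. Wasserstein Ambiguity Set

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. The type-1 Wasserstein distance $d(\mathbb P_1,\mathbb P_2)$ is the infimum of $\mathbb E[\|\tilde{\boldsymbol x}_1-\tilde{\boldsymbol x}_2\|]$ over all couplings of $\mathbb P_1$ and $\mathbb P_2$. Let $\mathcal F_{\rm W}(\theta)$ consist of all distributions $\mathbb P$ on $\mathbb R^n$ with $d(\mathbb P,\mathbb P_{\rm R})\le\theta$, where $\mathbb P_{\rm R}$ is a reference distribution.

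Lemma 1 applies here too, if a piece of the distribution is transported across the threshold instead of being collapsed.

**Theorem 4.** *For every distribution $\mathbb P_{\rm R}$ on $\mathbb R^n$, every $\theta\ge0$ and every $S\subseteq N$,*

$$\begin{aligned}\mathcal F_{\rm W}(\theta)\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]=\inf_v\ &v\\ \text{s.t. }\ &-\mathbb P_{\rm R}\text{-CVaR}_{1-\varepsilon}\big[-(v-\boldsymbol e_S^\top\tilde{\boldsymbol x})^+\big]\ge\frac\theta\varepsilon\|\boldsymbol e_S\|_*\\ &v\ge\mathbb P_{\rm R}\text{-VaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}].\end{aligned}\tag{2}$$

**Remark 2.** Reformulations of this type are due to Xie (2021) and Chen et al. (2024), and Liu et al. (2022, Proposition 4) give a univariate quantile version. Chen and Xie (2020) derive (2) from strong duality for optimal transport, which the proof below avoids. We do not revisit their specializations to empirical and elliptical reference distributions.

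## 5. Sharing the Worst-Case CVaR

By Theorem 1, the VaR and CVaR games coincide over $\mathcal F_{\rm M}$, so Theorems 2 and 3 hold for both. The minimax identity with which the original proof begins can now be obtained as a by-product.

**Proposition 1.** *If $\mathcal F=\mathcal F_{\rm M}$ is non-empty and $C(S)<\infty$, then*

$$\mathcal F_{\rm M}\text{-CVaR}_{1-\varepsilon}[\boldsymbol e_S^\top\tilde{\boldsymbol x}]=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\varepsilon\sup_{\mathbb P\in\mathcal F_{\rm M}}\mathbb E_{\mathbb P}[(\boldsymbol e_S^\top\tilde{\boldsymbol x}-\tau)^+]\Big\}.$$

## 6. Conclusion

The equality of worst-case VaR and CVaR rests on one property of a convex moment ambiguity set: collapsing part of a distribution to its barycenter keeps the distribution in the set. Given this property, the problem is two-dimensional, whatever the number of agents or moment constraints. The slope of a separating line then supplies the variable $\tau$ in the definition of CVaR.

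## 7. Proofs

Throughout, $\ell(\boldsymbol x)=\boldsymbol e_S^\top\boldsymbol x$, and a *weight* is a Borel function $w:\mathbb R^n\to[0,1]$. We write $w\mathbb P$ for the measure with density $w$ with respect to $\mathbb P$, and we omit the argument $\tilde{\boldsymbol x}$ of functions inside expectations and probabilities.

### 7.1. Proof for Section 2

*Proof of Lemma 1.* Let $\lambda=\inf\{-t/s\mid(s,t)\in\mathcal K,\ s>0\}$. By hypothesis $0\le\lambda<\infty$, and the claimed inequality holds whenever $s>0$. Suppose it fails at $(s_0,t_0)\in\mathcal K$ with $s_0\le0$. Choose $(s,t)\in\mathcal K$ with $s>0$ and $-t/s$ so close to $\lambda$ that $(-t/s)s_0+t_0>0$. The segment from $(s_0,t_0)$ to $(s,t)$ meets the vertical axis at height $(st_0-s_0t)/(s-s_0)>0$. It therefore enters the open positive quadrant, a contradiction. □

### 7.2. Proof for Section 3

*Proof of Theorem 1.* Suppose first that $v>\mathcal F_{\rm M}\text{-CVaR}_{1-\varepsilon}[\ell]$. For each $\mathbb P\in\mathcal F_{\rm M}$ there is $\tau$ with $\mathbb E_{\mathbb P}[(\ell-\tau)^+]<\varepsilon(v-\tau)$. Then $v>\tau$, and Markov's inequality gives $\mathbb P[\ell>v]\le\varepsilon$. So $v$ is safe, which proves "$\le$".

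For "$\ge$", fix a safe $v$ and $\mathbb P\in\mathcal F_{\rm M}$. We must show that $\mathbb P\text{-CVaR}_{1-\varepsilon}[\ell]\le v$. The set

$$\mathcal K_{\mathbb P}=\Big\{\big(\mathbb E_{\mathbb P}[w]-\varepsilon,\ \mathbb E_{\mathbb P}[w(\ell-v)]\big)\;\Big|\; w\text{ is a weight}\Big\}$$

is convex, being an affine image of the set of weights. The weight $w\equiv1$ gives a point with positive first coordinate.

No point of $\mathcal K_{\mathbb P}$ has both coordinates positive. Indeed, suppose $p=\mathbb E_{\mathbb P}[w]>\varepsilon$, and let $\boldsymbol b=\mathbb E_{\mathbb P}[w\tilde{\boldsymbol x}]/p$. Jensen's inequality for $w\mathbb P/p$ gives $\boldsymbol b\in\mathcal X$ and $p\,\boldsymbol g(\boldsymbol b)\le\mathbb E_{\mathbb P}[w\boldsymbol g]$. Hence the distribution $(1-w)\mathbb P+p\,\delta_{\boldsymbol b}$, whose mean is $\boldsymbol\mu$, belongs to $\mathcal F_{\rm M}$. It has mass greater than $\varepsilon$ at $\boldsymbol b$, and $v$ is safe, so $\ell(\boldsymbol b)\le v$. Thus $\mathbb E_{\mathbb P}[w(\ell-v)]=p(\ell(\boldsymbol b)-v)\le0$.

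Take $\lambda$ from Lemma 1 and put $\tau=v-\lambda$. The inequality of the lemma reads

$$\mathbb E_{\mathbb P}[w(\ell-\tau)]\le\varepsilon(v-\tau)\quad\text{for every weight }w.\tag{3}$$

For $w=\mathbb I[\ell>\tau]$, this is $\tau+\frac1\varepsilon\mathbb E_{\mathbb P}[(\ell-\tau)^+]\le v$. □

*Proof of Theorem 2.* (i) If $(\boldsymbol x,\boldsymbol y)$ is feasible in (1), then $\mathbb P=\varepsilon\delta_{\boldsymbol x}+(1-\varepsilon)\delta_{\boldsymbol y}$ belongs to $\mathcal F_{\rm M}$, and for every $\tau$,

$$\tau+\frac1\varepsilon\mathbb E_{\mathbb P}[(\ell-\tau)^+]\ge\tau+(\ell(\boldsymbol x)-\tau)^+\ge\ell(\boldsymbol x).$$

Theorem 1 therefore gives $C(S)\ge\ell(\boldsymbol x)$.

Conversely, if $v<C(S)$, then $p=\mathbb P[\ell>v]>\varepsilon$ for some $\mathbb P\in\mathcal F_{\rm M}$. Put

$$w=\frac\varepsilon p\,\mathbb I[\ell>v],\qquad \boldsymbol x=\frac{\mathbb E_{\mathbb P}[w\tilde{\boldsymbol x}]}{\varepsilon},\qquad \boldsymbol y=\frac{\mathbb E_{\mathbb P}[(1-w)\tilde{\boldsymbol x}]}{1-\varepsilon}.$$

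By Jensen's inequality for $w\mathbb P/\varepsilon$ and $(1-w)\mathbb P/(1-\varepsilon)$, the pair $(\boldsymbol x,\boldsymbol y)$ is feasible. It satisfies $\ell(\boldsymbol x)>v$, which proves (1). Subadditivity follows because the objective of (1) is additive in $S$ and the feasible set does not depend on $S$.

(ii) A finite convex function on $\mathbb R^n$ is continuous, so the feasible set is closed. It contains $(\boldsymbol\mu,\boldsymbol\mu)$, so for $S=N$ we may add the constraint $\boldsymbol e_N^\top\boldsymbol x\ge\boldsymbol e_N^\top\boldsymbol\mu$. Together with the bounds $x_i\le C(\{i\})$ from (i), this confines $\boldsymbol x$, and hence $\boldsymbol y$, to a bounded set. An optimal solution thus exists. Any optimal solution satisfies $\boldsymbol e_N^\top\boldsymbol x^\star=C(N)$, and (1) gives $\boldsymbol e_S^\top\boldsymbol x^\star\le C(S)$ for every $S$. □

*Proof of Theorem 3.* The feasible set of (1) is now a product of non-empty sets, one for each pair $(x_i,y_i)$. The supremum of $\sum_{i\in S}x_i$ is then the sum of the individual suprema. □

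### 7.3. Proof for Section 4

*Proof of Theorem 4.* Write $c=\|\boldsymbol e_S\|_*$ and $\mathbb E=\mathbb E_{\mathbb P_{\rm R}}$. If $\theta c=0$, then $\ell$ has the same distribution throughout the ball, and the first constraint in (2) always holds (take $\tau=0$ in the definition of CVaR). The result follows in this case.

Assume $\theta c>0$, fix $v$, and put $r=(v-\ell)^+$. Choose $R$ such that $q=\mathbb P_{\rm R}[r\le R]>\varepsilon$. We claim that $v$ is safe if and only if

$$\theta c+\mathbb E[(\lambda-r)^+]\le\lambda\varepsilon\quad\text{for some }\lambda\in\mathbb R.\tag{4}$$

If (4) holds, then $\lambda>0$. The function $(\lambda-r)^+$ is bounded, non-negative and $c$-Lipschitz, and it equals $\lambda$ on $\{\ell>v\}$. For $\mathbb P\in\mathcal F_{\rm W}(\theta)$, the definition of $d$ therefore gives

$$\lambda\,\mathbb P[\ell>v]\le\mathbb E_{\mathbb P}[(\lambda-r)^+]\le\mathbb E[(\lambda-r)^+]+\theta c\le\lambda\varepsilon,$$

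so $v$ is safe.

Conversely, let $v$ be safe and consider the convex set

$$\mathcal K=\big\{\big(\mathbb E[w]-\varepsilon,\ \theta c-\mathbb E[wr]\big)\;\big|\; w\text{ is a weight},\ \mathbb E[wr]<\infty\big\}.$$

The weight $\mathbb I[r\le R]$ gives a point with positive first coordinate. Suppose some $w$ gives a point $(s,t)$ with $s,t>0$. Choose $\boldsymbol u$ with $\|\boldsymbol u\|=1$ and $\ell(\boldsymbol u)=c$. Draw $\boldsymbol x$ from $\mathbb P_{\rm R}$ and, with probability $w(\boldsymbol x)$, move it to $\boldsymbol x+(r(\boldsymbol x)+t)\boldsymbol u/c$. The expected distance moved is at most $(\mathbb E[wr]+t)/c=\theta$, so the resulting distribution lies in the ball. It has $\ell\ge v+t$ with probability at least $\mathbb E[w]>\varepsilon$, which contradicts safety. Lemma 1 thus yields $\lambda$ with $\theta c+\mathbb E[w(\lambda-r)]\le\lambda\varepsilon$ for all weights in the definition of $\mathcal K$. Taking $w=\mathbb I[r<\lambda]$ gives (4).

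With $\tau=-\lambda$, condition (4) says that $h(\tau)=\tau+\frac1\varepsilon\mathbb E[(-r-\tau)^+]$ takes a value at most $-\theta c/\varepsilon$. The function $h$ is continuous and satisfies $h(\tau)\ge\max\{\tau,\ \tau-\frac q\varepsilon(R+\tau)\}$. It therefore tends to $+\infty$ as $|\tau|\to\infty$ and attains its infimum, which is $\mathbb P_{\rm R}\text{-CVaR}_{1-\varepsilon}[-r]$. Hence $v$ is safe exactly when the first constraint in (2) holds. Every safe $v$ also satisfies the second constraint, because $\mathbb P_{\rm R}\in\mathcal F_{\rm W}(\theta)$. □

### 7.4. Proof for Section 5

*Proof of Proposition 1.* For each $\tau$, the expression in braces is at least the worst-case CVaR, which equals $C(S)$ by Theorem 1. It remains to find $\tau$ for which it is at most $C(S)$.

Since $\delta_{\boldsymbol\mu}\in\mathcal F_{\rm M}$, we have $C(S)\ge\ell(\boldsymbol\mu)$, so $v=C(S)$ is real and safe. The set $\bigcup_{\mathbb P\in\mathcal F_{\rm M}}\mathcal K_{\mathbb P}$ is convex. Indeed, a mixture of $w_0\mathbb P_0$ and $w_1\mathbb P_1$ is bounded above by the corresponding mixture $\mathbb P\in\mathcal F_{\rm M}$ of $\mathbb P_0$ and $\mathbb P_1$, so it equals $w\mathbb P$ for a weight $w$ by the Radon–Nikodym theorem. By the proof of Theorem 1, this union satisfies the hypotheses of Lemma 1. We obtain (3) with the same $\tau$ for all $\mathbb P\in\mathcal F_{\rm M}$, and the choice $w=\mathbb I[\ell>\tau]$ completes the proof. □

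## References

Acerbi, Carlo, Dirk Tasche. 2002. On the coherence of expected shortfall. *Journal of Banking & Finance* **26**(7) 1487–1503.

Beck, Amir, Aharon Ben-Tal. 2009. Duality in robust optimization: primal worst equals dual best. *Operations Research Letters* **37**(1) 1–6.

Cai, Jun, Jonathan Yu-Meng Li, Tiantian Mao. 2025. Distributionally robust optimization under distorted expectations. *Operations Research* **73**(2) 969–985.

Chen, Zhi, Daniel Kuhn, Wolfram Wiesemann. 2024. Data-driven chance constrained programs over Wasserstein balls. *Operations Research* **72**(1) 410–424.

Chen, Zhi, Weijun Xie. 2020. Sharing the value-at-risk under distributional ambiguity. Manuscript, version of March 3, 2020. *Available at Optimization Online*.

Dantzig, George B., Abraham Wald. 1951. On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics* **22**(1) 87–93.

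Dudley, Richard M. 2002. *Real Analysis and Probability*. Cambridge University Press.

Ghosal, Shubhechyya, Wolfram Wiesemann. 2020. The distributionally robust chance-constrained vehicle routing problem. *Operations Research* **68**(3) 716–732.

Liu, Fangda, Tiantian Mao, Ruodu Wang, Linxiao Wei. 2022. Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research* **47**(3) 2494–2519.

Liu, Yang, Qiuqi Wang, Yihan Wang. 2026. Robust distortion riskmetrics under Wasserstein ambiguity. *arXiv preprint arXiv:2610.09622*.

Meilijson, Isaac, Arthur Nádas. 1979. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16**(3) 671–677.

Pesenti, Silvana M., Qiuqi Wang, Ruodu Wang. 2025. Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming* **213** 51–106.

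Pólik, Imre, Tamás Terlaky. 2007. A survey of the S-lemma. *SIAM Review* **49**(3) 371–418.

Rockafellar, R. Tyrrell, Stanislav Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* **26**(7) 1443–1471.

Xie, Weijun. 2021. On distributionally robust chance constrained programs with Wasserstein distance. *Mathematical Programming* **186** 115–155.

Xie, Weijun, Shabbir Ahmed. 2018. On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization* **28**(2) 1151–1182.

Zymler, Steve, Daniel Kuhn, Berç Rustem. 2013. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming* **137** 167–198.
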